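# The Worst-Case Complexity of Stable Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable independence relation is closed under the semi-graphoid axioms and strong union, and can be represented by a set of statements that generates it under these axioms. In favourable cases, strong union makes such a set exponentially smaller. We determine the worst case. With $M_n=\binom{n}{\lfloor n/2\rfloor}$, the largest number of statements needed for a stable relation on $n$ variables is $(\frac14+o(1))\,nM_n$. The binary logarithm of the number of stable relations has the same asymptotic value, so every encoding of these relations needs that many bits. For the class of stable relations, strong union thus lowers the worst-case number of statements by a factor of only $\Theta(\sqrt n)$. The stable relations that arise from discrete probability distributions can be encoded in $(1+o(1))M_n$ bits, which is optimal, yet some of them need $(\frac18-o(1))\,nM_n$ generating statements.

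## 1 Introduction

An independence relation is usually too large to be listed in full. One therefore stores some of its statements and derives the others. Studený [13] defined the complexity of a relation as the least number of statements from which it follows by the semi-graphoid axioms.

De Waal and van der Gaag [14] observed that fewer statements may do when independences are *stable*, that is, when they persist under all further evidence. On $n$ variables, one stable statement can replace $2^{n-2}$ ordinary ones. They introduced corresponding measures of complexity and an algorithm for constructing a representation. Their analysis quantifies the best case and leaves open how large the representation may have to be.

Relations in which all statements are stable were first studied by Matúš [10], who called them ascending. Van der Gaag and Lopatatzidis [5] developed the algorithmic use of stability further. Niepert, Van Gucht and Gyssens [11, 12] showed that one additional rule, strong contraction, completes the axioms for stable independence in discrete distributions, and that the resulting implication problem is coNP-complete. For the related class of gaussoids, Boege and Kahle [4] placed the logarithm of the number of relations between $\Omega(n2^n)$ and $O(n^22^n)$. We know of no earlier asymptotic determination of either the worst-case complexity or the logarithm of the number of stable relations.

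In this paper we prove that both quantities are asymptotically
$$\frac n4\binom{n}{\lfloor n/2\rfloor}\sim\sqrt{\frac{n}{8\pi}}\;2^n .$$
The lower bound on complexity holds for every generating set, however it is computed. The lower bound on the number of relations limits every representation, whether or not it consists of statements. For stable relations that come from discrete distributions, on the other hand, we show that there is room for improvement by a factor of order $n$.

The constant $\frac14$ can be understood as follows. A typical conditioning set leaves about $n/2$ variables unobserved. Each free choice at that set uses up at least two of them, so there are at most about $n/4$ choices. A fixed pairing of the variables attains only $n/8$, since half of the unobserved variables have an observed partner. Our main construction lets the pairing depend on the conditioning set. It matches almost all unobserved variables while preventing each resulting statement from following from the earlier ones. The upper bound is in the tradition of Kleitman's count of antichains [7] and Alekseev's count of intersection-closed families [1].

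Section 2 recalls stable independence, and Section 3 reduces it to statements about pairs of variables. Section 4 contains the construction and Section 5 the counting argument. We combine the two in Section 6 and conclude in Section 7.

## 2 Stable Independence Revisited

Let $N$ be a set of $n$ variables. A *triplet* $\langle A,B|C\rangle$ consists of pairwise disjoint subsets of $N$, with $A$ and $B$ non-empty. Juxtaposition denotes union, and $S-j$ and $S+j$ denote removal and addition of one element. Logarithms are binary. We write $M_n=\binom{n}{\lfloor n/2\rfloor}$, so that $M_n\sim 2^n\sqrt{2/(\pi n)}$.

**Definition 2.1** *A set of triplets is a* stable semi-graphoid *if it is closed under the following axioms, whenever all expressions involved are triplets:*

**S1:** $\langle X,Y|Z\rangle\to\langle Y,X|Z\rangle$ *(symmetry);*

**S2:** $\langle X,YW|Z\rangle\to\langle X,Y|Z\rangle$ *(decomposition);*

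**S3:** $\langle X,YW|Z\rangle\to\langle X,Y|WZ\rangle$ *(weak union);*

**S4:** $\langle X,Y|Z\rangle\wedge\langle X,W|YZ\rangle\to\langle X,YW|Z\rangle$ *(contraction);*

**S5:** $\langle X,Y|Z\rangle\to\langle X,Y|ZW\rangle$ *(strong union).*

*The number of stable semi-graphoids on $N$ is denoted by $s_n$.*

We write $\mathrm{sem}(\mathcal D)$ for the closure of $\mathcal D$ under S1–S4, and $\mathrm{stab}(\mathcal D)$ for its closure under S1–S5. The following measures are from [13, 14].

**Definition 2.2** *For a stable semi-graphoid $\mathcal I$, let*
$$\begin{aligned}
\mathrm{com}_{sem}(\mathcal I)&=\min\{|\mathcal D| : \mathrm{sem}(\mathcal D)=\mathcal I\},\\
\mathrm{com}_{stab}(\mathcal I)&=\min\{|\mathcal D| : \mathrm{stab}(\mathcal D)=\mathcal I\},\\
\mathrm{com}_{strong}(\mathcal I)&=\min\{|\mathcal C|+|\mathcal D| : \mathrm{sem}(\mathcal C)\cup\mathrm{stab}(\mathcal D)=\mathcal I\}.
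\end{aligned}$$

The maximally s-dominant triplets of [14] generate $\mathcal I$, so there are at least $\mathrm{com}_{stab}(\mathcal I)$ of them.

**Lemma 2.3** *Every stable semi-graphoid $\mathcal I$ on $N$ satisfies $\mathrm{com}_{strong}(\mathcal I)=\mathrm{com}_{stab}(\mathcal I)\le\log s_n$.*

*Proof.* Taking $\mathcal C=\varnothing$ gives $\mathrm{com}_{strong}\le\mathrm{com}_{stab}$. Conversely, $\mathrm{sem}(\mathcal C)\cup\mathrm{stab}(\mathcal D)=\mathcal I$ implies $\mathrm{stab}(\mathcal C\cup\mathcal D)=\mathcal I$.

Now let $\mathcal D$ be a smallest generating set. If two distinct subsets of $\mathcal D$ had the same closure, then a triplet lying in just one of them would be redundant in $\mathcal D$. Hence $2^{|\mathcal D|}\le s_n$. $\square$

## 3 Elementary Statements

It is convenient to record the unobserved variables instead of the conditioning ones. For distinct $i,j\in S\subseteq N$ we define the *elementary statement*
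$$(ij;S):=\langle i,j\,|\,N\setminus S\rangle ,$$
and identify it with $(ji;S)$. The next lemma is a version of the usual reduction to elementary statements [10].

**Lemma 3.1** *A stable semi-graphoid contains $\langle A,B|C\rangle$ iff it contains $\langle a,b|C\rangle$ for all $a\in A$ and $b\in B$. A set of elementary statements is the set of all elementary statements of a stable semi-graphoid iff it is closed under*

**E1:** $(ij;S)\to(ij;S')$ *for $ij\subseteq S'\subseteq S$;*

**E2:** $(ij;S)\wedge(ik;S-j)\to(ik;S)$.

*Proof.* By S5 and S4, the triplets $\langle X,Y|Z\rangle$ and $\langle X,W|Z\rangle$ imply $\langle X,YW|Z\rangle$. Together with S1 and S2 this gives the first claim. Rule E1 is an instance of S5, and E2 follows from S4 and S2.

Conversely, take a set closed under E1 and E2, and admit $\langle A,B|C\rangle$ iff all $\langle a,b|C\rangle$ are in the set. Axioms S1 and S2 are immediate, and S3 and S5 follow from E1.

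For S4, let $x\in X$, $w\in W$ and $S=N\setminus Z$. The premises give $(xw;S\setminus Y)$, as well as $(xy;S)$ for every $y\in Y$. We restore the elements of $Y$ one at a time. If $(xw;S'-y)$ holds, with $y\in S'\subseteq S$, then E1 gives $(xy;S')$ and E2 gives $(xw;S')$. This yields $(xw;S)$. $\square$

From now on we specify stable semi-graphoids by their elementary statements.

**Definition 3.2** *For a family $\mathcal H$ of subsets of $N$, the relation $\mathcal I(\mathcal H)$ contains $(ij;S)$ iff no $U\in\mathcal H$ satisfies $ij\subseteq U\subseteq S$.*

This relation is a stable semi-graphoid. Rule E1 is clear. For E2, a set $U\in\mathcal H$ that refutes $(ik;S)$ refutes $(ij;S)$ if $j\in U$, and refutes $(ik;S-j)$ otherwise. A small modification of $\mathcal I(\mathcal H)$ lets us prove that a statement is not derivable.

**Lemma 3.3** *Let $\mathcal G$ be a set of elementary statements. Call $U\subseteq N$* free *if no $(xy;S')\in\mathcal G$ satisfies $xy\subseteq U\subseteq S'$. Suppose that $a,b\in S$ are distinct, and that*

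1. *$\mathcal G$ contains no statement $(ab;S')$ with $S'\supseteq S$;*
2. *for every $x\in S\setminus ab$, each of the pairs $ax$ and $bx$ lies in a free subset of $S$.*

*Then $(ab;S)\notin\mathrm{stab}(\mathcal G)$.*

*Proof.* Let $\mathcal H$ consist of all free sets. Remove from $\mathcal I(\mathcal H)$ all statements $(ab;S')$ with $S'\supseteq S$. The remaining set contains $\mathcal G$, omits $(ab;S)$, and is closed under E1.

It could violate E2 only at a removed conclusion $(ab;S')$. Up to exchanging $a$ and $b$, the premises would be $(aj;S')$ and $(ab;S'-j)$. The second premise has not been removed, so $j\in S$. By condition 2, a free subset of $S$ then refutes the first premise. The remaining set therefore defines a stable semi-graphoid. $\square$

For the upper bound we need the minimal failures of independence.

**Definition 3.4** *A statement $(ij;S)$ is* critical *for $\mathcal I$ if it is not in $\mathcal I$, while $(ij;S')\in\mathcal I$ whenever $ij\subseteq S'\subsetneq S$.*

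**Lemma 3.5** *If $(ij;S)$ is critical for a stable semi-graphoid $\mathcal I$, then $(ik;S)\notin\mathcal I$ for all $k\in S-i$.*

*Proof.* For $k=j$ this is part of the definition. For $k\ne j$ we have $(ij;S-k)\in\mathcal I$, so $(ik;S)\in\mathcal I$ would give $(ij;S)\in\mathcal I$ by E2. $\square$

## 4 A Long Chain of Stable Semi-graphoids

In this section we construct, for suitable large $t$, a strictly increasing chain of stable semi-graphoids on $t$ variables with almost $(t/4)2^t$ steps. We first give a procedure that labels the elements of a set. We then use the labels to match variables.

### 4.1 Procedure

Let $q\ge2$ and
$$\Omega_q=\{1,\dots,q\}\times(\mathbb Z_q\setminus\{0\}).$$
This set has $2\binom q2$ elements. We say that $(m,x)$ lies in *layer* $m$, and give it weight $q^{q-m}$. The total weight of a set $T$ is denoted by $w(T)$.

Given $T\subseteq\Omega_q$, put $T_m=\{x:(m,x)\in T\}$ and $\sigma_m=\sum_{x\in T_m}x\in\mathbb Z_q$. Such checksums are familiar from the constant-weight codes of Graham and Sloane [6].

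The labels are the positive integers, and initially all of them are *waiting*. For $m=1,\dots,q$, we carry out a round of three steps:

1. Place the $q$ smallest waiting labels, in increasing order, in slots $0,\dots,q-1$.
2. For each $x\in T_m$, give the label in slot $\sigma_m-x$ to the element $(m,x)$.
3. Discard the label in slot $\sigma_m$.

The slots used in Steps 2 and 3 are distinct. Labels that are given or discarded stop waiting, and the others remain waiting.

Let $g_i(T)$ be the element of $T$ that receives label $i$. If there is none, then $g_i(T)$ is undefined. We put $T^{(i)}=T-g_i(T)$ if $g_i(T)$ is defined, and $T^{(i)}=T$ otherwise.

**Lemma 4.1** *The procedure has the following properties.*

(a) *If $i\ne i'$ and both $g_i(T)$ and $g_{i'}(T)$ are defined, then they are distinct.*

(b) *If $T^{(i)}\subseteq T'\subseteq\Omega_q$ and $g_i(T')$ is defined, then $w(T')\ge w(T)$. The inequality is strict if $g_i(T')\in T^{(i)}$.*

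(c) *If $T\subseteq\Omega_q$ and $i\in\{1,\dots,\binom q2\}$ are chosen uniformly and independently, then $g_i(T)$ is undefined with probability at most $5/(q-1)$.*

*Proof.* Property (a) holds because each element of $T$ receives exactly one label.

For (b), suppose that $w(T')\le w(T)$. We show that equality holds and that $g_i(T')\notin T^{(i)}$. If $g_i(T)$ were undefined, then $T\subseteq T'$ would force $T'=T$, contrary to $g_i(T')$ being defined. So let $g_i(T)=(m,x)$.

The set $T'\setminus T^{(i)}$ has weight at most $q^{q-m}$, and hence contains no element of an earlier layer. The first $m-1$ rounds are therefore the same for $T$ and $T'$. In round $m$ of both runs, label $i$ is in the slot
$$s=\sum_{z\in T_m-x}z .$$
If $T'\setminus T^{(i)}$ had no element in layer $m$, then the checksum of that layer of $T'$ would be $s$, and $i$ would be discarded. So it has an element $(m,y)$, and the weight bound gives $T'=T^{(i)}+(m,y)$. The checksum is now $s+y$, so label $i$ goes to $(m,y)\notin T^{(i)}$. Moreover, $w(T')=w(T)$.

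For (c), put $k=\binom q2$. Before any round, fewer than $|T|+q$ labels have stopped waiting. All labels that are given are thus at most $|T|+2q$. Exactly $|T|$ labels are given, so at most $2q+\bigl|k-|T|\bigr|$ of the labels $1,\dots,k$ are not given.

The size $|T|$ has mean $k$ and standard deviation $\sqrt{k/2}\le q/2$. The expected number of labels among $1,\dots,k$ that are not given is therefore at most $5q/2$. Dividing by $k$ proves (c). $\square$

### 4.2 Matching the variables

Let $p\ge2$, and put
$$q=p^3+1,\qquad k=\binom q2,\qquad \ell=\binom p2 .$$
Our set of variables $V$ is the disjoint union of $k$ copies $P_1,\dots,P_k$ of $\Omega_p$ and $\ell$ copies $Q_1,\dots,Q_\ell$ of $\Omega_q$. Each copy carries its own weights and labelling procedure. We write $P=\bigcup_iP_i$ and $Q=\bigcup_jQ_j$. The number of variables is $t=4k\ell$.

For $S\subseteq V$, $1\le i\le k$ and $1\le j\le\ell$, let
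$$a_{ij}(S)=g_j(S\cap P_i),\qquad b_{ij}(S)=g_i(S\cap Q_j).$$

**Definition 4.2** *The triple $(S,i,j)$ is* admissible *if $a_{ij}(S)$ is defined and* all *of $b_{i1}(S),\dots,b_{i\ell}(S)$ are defined. Its* statement *is $(a_{ij}(S)\,b_{ij}(S);S)$, and its* key *is*
$$\bigl(\,w(S\cap Q),\ i,\ w(S\cap P_i),\ |S|\,\bigr).$$
*Keys are compared lexicographically.*

**Lemma 4.3** *Let $(S,i,j)$ be admissible. Let $\mathcal G$ consist of the statements of all other admissible triples whose key is at most that of $(S,i,j)$. Then the statement of $(S,i,j)$ is not in $\mathrm{stab}(\mathcal G)$.*

*Proof.* Put $a=a_{ij}(S)$ and $b=b_{ij}(S)$. We verify the two conditions of Lemma 3.3.

A statement $(ab;S')\in\mathcal G$ comes from the triple $(S',i,j)$, because $a\in P_i$ and $b\in Q_j$. If $S'\supseteq S$, then $S'\ne S$, and this triple has a larger key than $(S,i,j)$. This is excluded, so condition 1 holds.

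For condition 2 we define, for $1\le h\le k$,
$$R_h=\bigcup_{m=1}^{\ell}(S\cap Q_m)^{(h)} .$$
Thus $R_h$ is $S\cap Q$ without the elements that have label $h$.

Suppose that a triple $(S',h,j')$ contributes to $\mathcal G$ and that $R_h\subseteq S'$. By admissibility, every $b_{hm}(S')$ is defined. Lemma 4.1(b) therefore gives $w(S'\cap Q_m)\ge w(S\cap Q_m)$ for every $m$. The bound on the key gives $w(S'\cap Q)\le w(S\cap Q)$, so none of these inequalities is strict. By Lemma 4.1(b) again,
$$w(S'\cap Q)=w(S\cap Q)\qquad\text{and}\qquad b_{hj'}(S')\notin R_h. \tag{1}$$

We now exhibit three kinds of free subsets of $S$.

- **Two-element sets inside $P$ or inside $Q$.** These are free because every statement in $\mathcal G$ pairs a variable of $P$ with a variable of $Q$.

- **The sets $R_h+x$ with $x\in S\cap P_h$.** A statement violating freeness would come from a triple $(S',h,j')$ with $R_h\subseteq S'$ and $b_{hj'}(S')\in R_h$. This contradicts (1).

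- **The sets $U_m=R_i\cup\{b_{im}(S)\}\cup(S\cap P_i)^{(m)}$, for $1\le m\le\ell$.** A statement violating freeness would come from a triple $(S',i,j')$ with $U_m\subseteq S'$ and with $a_{ij'}(S'),b_{ij'}(S')\in U_m$. By (1), we have $b_{ij'}(S')=b_{im}(S)$, and hence $j'=m$. Also by (1), the keys of $(S',i,m)$ and $(S,i,j)$ agree in their first two entries, so
$$w(S'\cap P_i)\le w(S\cap P_i).$$
However, $S'\cap P_i$ contains $(S\cap P_i)^{(m)}$, and $g_m(S'\cap P_i)$ lies in that subset. Lemma 4.1(b) then gives $w(S'\cap P_i)>w(S\cap P_i)$, a contradiction.

These sets cover the required pairs, as the table shows. In the third and fifth rows we use Lemma 4.1(a), which gives $a\in U_m$ for $m\ne j$ and $b\in R_h$ for $h\ne i$.

| Pair | Position of $x\in S\setminus ab$ | Free set |
|---|---|---|
| $ax$ | $x\in P$ | $\{a,x\}$ |
| $ax$ | $x\in R_i$ | $R_i+a$ |
| $ax$ | $x=b_{im}(S)$ with $m\ne j$ | $U_m$ |
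| $bx$ | $x\in Q$ | $\{b,x\}$ |
| $bx$ | $x\in P_h$ with $h\ne i$ | $R_h+x$ |
| $bx$ | $x\in P_i$ | $U_j$ |

Condition 2 therefore holds. $\square$

### 4.3 Length of the chain

**Lemma 4.4** *For every $p\ge2$ there is a chain*
$$\varnothing=\mathcal J_0\subsetneq\mathcal J_1\subsetneq\dots\subsetneq\mathcal J_L$$
*of stable semi-graphoids on the $t$ variables of $V$, with $L\ge(1-13/p)\,(t/4)\,2^t$.*

*Proof.* List the admissible triples by increasing key, breaking ties arbitrarily. Let $\mathcal J_r$ be the stable closure of the statements of the first $r$ triples. By Lemma 4.3, all inclusions are strict.

There are $k\ell2^t=(t/4)2^t$ triples $(S,i,j)$ in all. By Lemma 4.1(c) and the union bound, the fraction that is not admissible is at most
$$\frac{5}{p-1}+\frac{5\ell}{q-1}\le\frac{10}{p}+\frac{5}{2p}<\frac{13}{p}.\qquad\square$$

## 5 Counting Stable Semi-graphoids

We now bound $s_n$ from above. We first confine the critical statements of a relation to small families of sets. We then show that only a few bits remain to be chosen.

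### 5.1 Rooted families

**Definition 5.1** *A family $\mathcal F$ of sets is* rooted *if each $S\in\mathcal F$ has a subset $\rho(S)$ of at most two elements such that no $T\in\mathcal F$ satisfies $\rho(S)\subseteq T\subsetneq S$.*

Antichains are the case in which all roots are empty. The proof of the next lemma combines Lubell's chain argument [9] with the container method of Kleitman and Winston [8]. Balogh, Treglown and Wagner [3] apply that method to antichains.

**Lemma 5.2** *On a set of $\nu$ elements there is a collection of $2^{o(M_\nu)}$ families, called* containers*, each with at most $(1+o(1))M_\nu$ members, such that every rooted family is included in a container.*

*Proof.* Fix $0<\varepsilon<1$ and let $\nu$ be large. Let $\mathcal B$ consist of the sets whose size differs from $\nu/2$ by at most $\nu^{2/3}$. By Hoeffding's inequality, at most $2^{\nu+1}e^{-2\nu^{1/3}}=o(M_\nu)$ sets lie outside $\mathcal B$.

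*Claim.* If $\mathcal A\subseteq\mathcal B$ and $|\mathcal A|>(1+\varepsilon)M_\nu$, then some $S\in\mathcal A$ has the following property. For every $\rho\subseteq S$ with $|\rho|\le2$, at least $\varepsilon\nu/12$ sets $T\in\mathcal A$ satisfy $\rho\subseteq T\subsetneq S$.

To prove the claim, take a uniformly random maximal chain of subsets. For $S\in\mathcal A$, let $\pi(S)$ be the probability that the chain contains a member of $\mathcal A$ strictly below $S$, given that it contains $S$. At most one set is the lowest member of $\mathcal A$ on the chain, so
$$\sum_{S\in\mathcal A}\frac{1-\pi(S)}{\binom{\nu}{|S|}}\le1 .$$
Hence some $S\in\mathcal A$ has $\pi(S)>\varepsilon/(1+\varepsilon)\ge\varepsilon/2$.

Condition on the chain containing this $S$. Below $S$, the chain removes the elements of $S$ in uniformly random order. It can meet $\mathcal B$ only during the first $2\nu^{2/3}$ removals. These remove an element of $\rho$ with probability at most $4\nu^{2/3}/|S|\le\varepsilon/4$.

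So, with probability at least $\varepsilon/4$, the chain contains some $T\in\mathcal A$ with $\rho\subseteq T\subsetneq S$. Any one such $T$ is non-empty, and hence lies on the chain with probability at most $1/|S|\le3/\nu$. This proves the claim.

Now let $\mathcal F$ be a rooted family, with its roots fixed. Start with $\mathcal A=\mathcal B$. While $|\mathcal A|>(1+\varepsilon)M_\nu$, take the first set $S$, in a fixed order, that has the property of the claim, and proceed as follows.

- If $S\notin\mathcal F$, delete $S$ from $\mathcal A$.
- If $S\in\mathcal F$, record the pair $(S,\rho(S))$. Delete $S$ and all sets $T$ with $\rho(S)\subseteq T\subsetneq S$ from $\mathcal A$. None of these sets $T$ is in $\mathcal F$.

The container of $\mathcal F$ consists of the final $\mathcal A$, the recorded sets, and the sets outside $\mathcal B$. It includes $\mathcal F$.

At most $z=\lceil12\cdot2^\nu/(\varepsilon\nu)\rceil=o(M_\nu)$ pairs are recorded. The container thus has at most $(1+\varepsilon+o(1))M_\nu$ members.

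The set of recorded pairs determines the whole run, since a chosen $S$ is in $\mathcal F$ iff it occurs in a recorded pair. There are at most $K=(\nu+1)^22^\nu$ possible pairs. The number of containers is therefore at most
$$(eK/z)^z=2^{O(z\log\nu)}=2^{o(M_\nu)} .$$
Letting $\varepsilon$ tend to zero sufficiently slowly completes the proof. $\square$

### 5.2 Encoding a relation

**Lemma 5.3** $\ \log s_n\le(\frac14+o(1))\,nM_n$.

*Proof.* For a stable semi-graphoid $\mathcal I$ and $i\in N$, let
$$\mathcal F_i=\{S-i : (ij;S)\text{ is critical for some } j\}.$$
This family of subsets of $N-i$ is rooted. Indeed, let $(ij;S)$ be critical, and take $\{j\}$ as the root of $S-i$. If $T\in\mathcal F_i$ satisfied $j\in T\subsetneq S-i$, then Lemma 3.5 would give $(ij;T+i)\notin\mathcal I$, contrary to the criticality of $(ij;S)$.

By Lemma 5.2, each $\mathcal F_i$ is included in a container $\mathcal C_i$ with
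$$|\mathcal C_i|\le(1+o(1))M_{n-1}=(\tfrac12+o(1))M_n .$$
There are $2^{o(nM_n)}$ possible tuples $(\mathcal C_i)_{i\in N}$. We fix one and count the relations with $\mathcal F_i\subseteq\mathcal C_i$ for all $i$. Put
$$K(S)=\{i\in S: S-i\in\mathcal C_i\}.$$

We determine the statements $(ij;S)$ in order of increasing $|S|$. Let $\Gamma(S)$ be the graph on $S$ in which $ij$ is an edge iff $(ij;S')\in\mathcal I$ whenever $ij\subseteq S'\subsetneq S$. This graph is already known when $S$ is reached.

For a non-edge $ij$, we have $(ij;S)\notin\mathcal I$ by E1. For an edge, the statement either holds or is critical. By Lemma 3.5, an edge whose statement holds cannot share a vertex with a critical edge. In each component of $\Gamma(S)$, therefore, either all edges hold or all are critical.

All vertices of a component with critical edges lie in $K(S)$. It thus suffices to give one bit for each component that has an edge and lies inside $K(S)$. There are at most $|K(S)|/2$ such components. The total number of bits is at most
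$$\frac12\sum_{S\subseteq N}|K(S)|=\frac12\sum_{i\in N}|\mathcal C_i|\le(\tfrac14+o(1))\,nM_n .\qquad\square$$

## 6 Complexity of Stable Semi-graphoids

### 6.1 The worst case

We can now prove our main result.

**Theorem 6.1** *With the maxima taken over all stable semi-graphoids on $n$ variables, each of*
$$\max_{\mathcal I}\mathrm{com}_{stab}(\mathcal I),\qquad \max_{\mathcal I}\mathrm{com}_{strong}(\mathcal I),\qquad \log s_n$$
*equals $(\frac14+o(1))\,nM_n$.*

*Proof.* By Lemmas 2.3 and 5.3, it suffices to bound the first quantity from below. Fix $p$, take $t$ and $\mathcal J_0,\dots,\mathcal J_L$ from Lemma 4.4, and let $n$ be large. Put $\mathcal J_r=\varnothing$ for $r<0$ and $\mathcal J_r=\mathcal J_L$ for $r>L$. Choose $d=\lfloor n/t\rfloor$ disjoint copies $V_1,\dots,V_d$ of $V$ inside $N$.

Suppose that for each $c$ we have a map $F_c$ from subsets of $N\setminus V_c$ to stable semi-graphoids on $V_c$. Suppose also that these maps are *decreasing*, meaning that $W\subseteq W'$ implies $F_c(W)\supseteq F_c(W')$. Define a relation on $N$ by admitting $(xy;S)$ iff $x$ and $y$ lie in the same copy $V_c$ and
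$$(xy;S\cap V_c)\in F_c(S\setminus V_c).$$

This relation is a stable semi-graphoid. Rule E1 holds because it holds in each $F_c(W)$ and the maps are decreasing. If both premises of E2 hold, then the three variables lie in one copy, and the sets involved agree outside that copy. So E2 follows from the same rule in a single relation $F_c(W)$.

Let $m=\lfloor n/2\rfloor$, and let $\mathcal I$ be the relation obtained from
$$F_c(W)=\mathcal J_{m-|W|}.$$
Consider a pair $(c,W)$ with $W\subseteq N\setminus V_c$ and $|W|=m-r$, where $1\le r\le L$. Change the single value $F_c(W)$ from $\mathcal J_r$ to $\mathcal J_{r-1}$. The map remains decreasing, so we obtain a stable semi-graphoid $\mathcal I_{c,W}\subsetneq\mathcal I$.

Every generating set of $\mathcal I$ must contain a triplet $\langle A,B|C\rangle\in\mathcal I\setminus\mathcal I_{c,W}$. By Lemma 3.1, there are $x\in A$ and $y\in B$ with $\langle x,y|C\rangle\in\mathcal I\setminus\mathcal I_{c,W}$. Hence $x,y\in V_c$ and $W=(N\setminus C)\setminus V_c$.

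All pairs from $A\times B$ are independent given $C$ in $\mathcal I$, so $AB$ lies inside one copy. The triplet therefore determines $c$, and then also $W$. Distinct pairs $(c,W)$ thus require distinct triplets, and
$$\mathrm{com}_{stab}(\mathcal I)\ge d\sum_{r=1}^{L}\binom{n-t}{m-r}.$$

For fixed $t$ and $r$, the ratio $\binom{n-t}{m-r}/M_n$ tends to $2^{-t}$. Consequently,
$$\liminf_{n\to\infty}\frac{\max_{\mathcal I}\mathrm{com}_{stab}(\mathcal I)}{nM_n}\ge\frac{L}{t\,2^t}\ge\frac14\Bigl(1-\frac{13}{p}\Bigr).$$
Since $p$ is arbitrary, the theorem follows. $\square$

In particular, every injective binary encoding of the stable semi-graphoids on $n$ variables uses at least $(\frac14-o(1))\,nM_n$ bits for some relation.

### 6.2 The gain from strong union

We compare Theorem 6.1 with Studený's complexity on the same class of relations.

**Lemma 6.2** *For $n\ge2$, the maximum of $\mathrm{com}_{sem}$ over all stable semi-graphoids on $n$ variables lies between $\lfloor n/2\rfloor2^{n-2}$ and $(n-1)2^{n-2}$.*

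*Proof.* Fix $\lfloor n/2\rfloor$ disjoint pairs of variables, and take all statements $(ab;S)$ in which $ab$ is one of the pairs. This set is closed under E1, and the premises of E2 never both hold. The resulting stable semi-graphoid has only elementary triplets, and among S1–S4 only symmetry applies to them non-trivially. All $\lfloor n/2\rfloor2^{n-2}$ statements are therefore needed.

For the upper bound, let $\mathcal I$ be a stable semi-graphoid. For each $S$, form the graph on $S$ whose edges are the pairs $ij$ with $(ij;S)\in\mathcal I$. Select the statement of one edge from each component that has an edge. The number of selected statements is at most
$$\sum_{S\subseteq N}\lfloor|S|/2\rfloor=(n-1)2^{n-2}.$$

We show by induction on $|S|$ that they generate all elementary statements of $\mathcal I$ under S1–S4. Suppose that $(ij;S)$ has been derived and that $(ik;S)\in\mathcal I$, with $k\ne j$. Then $(ik;S-j)\in\mathcal I$, and it is derivable by induction. Rule E2, which does not use strong union, gives $(ik;S)$. In this way the derivation spreads through each component.

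Finally, a triplet $\langle A,Bb|C\rangle\in\mathcal I$ follows by contraction from $\langle A,B|C\rangle$ and $\langle A,b|BC\rangle$, both of which are in $\mathcal I$. Symmetry and induction on the sizes of the two sides then give all triplets of $\mathcal I$. $\square$

Strong union thus lowers the worst case from $\Theta(n2^n)$ to $\Theta(\sqrt n\,2^n)$. On relations that attain the maximum in Theorem 6.1, it saves a factor of at most $(1+o(1))\sqrt{\pi n/2}$.

### 6.3 Relations that arise from distributions

The *stable part* of a distribution consists of the triplets $\langle A,B|C\rangle$ for which $A$ and $B$ are independent given every superset of $C$ that is disjoint from $AB$. It is a stable semi-graphoid [14]. We call a stable semi-graphoid *probabilistic* if it is the stable part of a distribution of finitely valued variables.

The following description is essentially that of Niepert, Van Gucht and Gyssens [11]. We include a short proof, using Yeung's information measure [15].

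**Lemma 6.3** *The probabilistic stable semi-graphoids are exactly the relations $\mathcal I(\mathcal H)$.*

*Proof.* Given variables $X_i$ for $i\in N$, define $\mu$ by Möbius inversion from the conditional entropies:
$$H(X_S\mid X_{N\setminus S})=\sum_{U\subseteq S}\mu(U).$$
The conditional mutual information then satisfies
$$I(X_i;X_j\mid X_{N\setminus S})=\sum_{ij\subseteq U\subseteq S}\mu(U).$$
So $(ij;S)$ is stable iff $\mu(U)=0$ whenever $ij\subseteq U\subseteq S$. The stable part is therefore $\mathcal I(\mathcal H)$, where $\mathcal H$ is the support of $\mu$.

Conversely, take an independent fair bit for each $U\in\mathcal H$, and let $X_i$ be the tuple of the bits with $i\in U$. Then $A$ and $B$ are independent given $C$ iff no $U\in\mathcal H$ meets both $A$ and $B$ and avoids $C$. This is the relation $\mathcal I(\mathcal H)$. $\square$

*Strong contraction* is the rule
$$\langle A,B|C\rangle\wedge\langle D,E|AC\rangle\wedge\langle D,E|BC\rangle\to\langle D,E|C\rangle .$$
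Say that $\langle A,B|C\rangle$ *covers* a set $U$ if $U$ meets both $A$ and $B$ and avoids $C$. Stated in terms of complements, Theorem 3.8 of [11] says the following. A triplet $u$ is derivable from $\mathcal D$ by S1–S5 and strong contraction iff every set covered by $u$ is covered by a member of $\mathcal D$. The relations closed under these six rules are hence exactly the relations $\mathcal I(\mathcal H)$.

**Theorem 6.4** *For the probabilistic stable semi-graphoids on $n$ variables:*

(a) *the logarithm of their number is $(1+o(1))M_n$;*

(b) *the maximum of $\mathrm{com}_{stab}$ is at least $(\frac18-o(1))\,nM_n$;*

(c) *the largest number of triplets needed to generate one of them by S1–S5 and strong contraction is $(1+o(1))M_n$.*

*Proof.* Let $n\ge4$ and $m=\lfloor n/2\rfloor$.

(a) Distinct families of $m$-element sets give distinct relations, so there are at least $2^{M_n}$ relations.

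For the upper bound, take a relation $\mathcal I(\mathcal H)$. Let $\mathcal F$ consist of the sets $S$ for which some $(ij;S)$ is critical. Criticality implies $S\in\mathcal H$, so $\mathcal F\subseteq\mathcal H$. Moreover, whenever $(ij;S)$ fails, $(ij;S')$ is critical for some $S'\subseteq S$. Hence $\mathcal I(\mathcal F)=\mathcal I(\mathcal H)$.

The family $\mathcal F$ is rooted, with a critical pair $ij$ as the root of $S$. By Lemma 5.2, there are at most $2^{(1+o(1))M_n}$ rooted families.

(b) Fix $m$ disjoint pairs. Let $\mathcal H$ consist of all other two-element sets and all sets of size $m+1$. Then $\mathcal I(\mathcal H)$ contains $(ab;S)$ iff $ab$ is one of the fixed pairs and $|S|\le m$. It has no non-elementary triplets.

Removing any one statement with $|S|=m$ preserves E1, and the premises of E2 never both hold. Each such statement is therefore needed, and there are
$$m\binom{n-2}{m-2}=(\tfrac18+o(1))\,nM_n$$
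of them.

(c) The subset argument of Lemma 2.3 applies to any closure operation, so (a) gives the upper bound.

For the lower bound, let $\mathcal H$ consist of all sets with more than $m$ elements. Every $m$-element set $U$ is covered by a statement $(ij;U)\in\mathcal I(\mathcal H)$. It must therefore be covered by a member $\langle A,B|C\rangle$ of any generating set. Since this member lies in $\mathcal I(\mathcal H)$, we have $|N\setminus C|\le m$, and so $N\setminus C=U$. At least $M_n$ triplets are needed. $\square$

## 7 Conclusion

We determined asymptotically the worst case of the stable and strong complexities of de Waal and van der Gaag on stable semi-graphoids. It is $\frac14nM_n$ statements, and the same number of bits is necessary and sufficient for encoding an arbitrary stable semi-graphoid. No algorithm for selecting generating statements can improve on the first bound, and no change of representation can improve on the second.

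For relations that arise from discrete distributions, the worst case can be improved. Adding strong contraction lowers the number of statements by a factor of order $n$, to $(1+o(1))M_n$, and no encoding of these relations uses asymptotically fewer than $M_n$ bits.

The lower bound in Theorem 6.1 uses very large blocks of variables, and we make no claim about its accuracy for small $n$. Two constants also remain undetermined, each known only to lie between $\frac18$ and $\frac14$. They are the coefficient of $nM_n$ in the worst case of $\mathrm{com}_{stab}$ over probabilistic relations, and the coefficient of $n2^n$ in the worst case of $\mathrm{com}_{sem}$ over stable relations. For the latter, the closure algorithms of [2, 13] may help in exploring small cases.
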